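# A Memory–Time Law for Linear Equation Solvers on Double-Layered Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a double-layered network, an $n\times n$ linear equation can be solved by $n^2$ agents that each know one matrix entry and control two scalar states. This paper determines what such a small memory costs in time. We consider linear time-invariant rules with $d$ states per agent whose coefficients do not depend on the topology. A rule must work for all matrices with singular values in $[1/\kappa,1]$ and on all doubly stochastic, possibly directed, networks with mixing gap at least $1/\chi$. For fixed $\chi\ge4$ and fixed $\kappa$ above an absolute constant, the best time constant is $\Theta(n^{2/d})$ for every even $d$. In the same setting, order $\log n/\log\log n$ states are necessary and sufficient for polylogarithmic time. The lower bound allows arbitrarily large gains. The matching algorithms with four or more states also tolerate arbitrary switching among these networks.

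## 1 Introduction

Consensus-based solvers of $Ax=b$ ask every agent to store an estimate of the whole solution [2]. Wang, Mou and Anderson [1] removed this requirement by enforcing consensus in one layer of a network and conservation in another. An agent then needs only one entry of $A$ and two scalar states, however large the equation is. Such partitions have since been used for least squares problems [3] and quantum solvers [4]. The authors of [1] left open the effect of weights on convergence and the extension to time-varying directed networks. Behind these questions lies a more basic one: can a solver whose memory does not grow with the equation also be fast?

Existing complexity results concern other resources. Lower bounds for decentralized optimization describe the roles of conditioning and network mixing [5]–[7], and the matrix–vector complexity of a linear equation is linear in its condition number [8]. These bounds do not restrict memory. Two-state optimization algorithms are classified in [9], and limitations of dynamic local feedback on lattices are studied in [10]. To our knowledge, no earlier result determines the best rate of an entrywise solver as a function of its number of states.

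This paper does so for the linear time-invariant rules of Section 2, which include the discretized update of [1].

- We construct rules with $2k$ states and time constant $O(n^{1/k})$ for fixed conditioning $\kappa$ and mixing parameter $\chi$. For $k\ge2$ they work on switching, directed, doubly stochastic networks. One more state makes the dependence on $\kappa$ and $\chi$ nearly linear when $k$ is large.
- In the parameter range of Theorem 3, every rule with $d$ states has time constant at least $c\,d^{-1}\chi\kappa(n/\kappa)^{2/d}$. Thus two states cost order $n$, four cost $n^{1/2}$, and six cost $n^{1/3}$.
- A lower bound with exponent $2/(d+4)$ persists for rules designed only for bidirectional networks, even if they have inner loops of bounded length.

The lower bounds do not cover general nonlinear algorithms, inner loops of length of order $\log n$, or coefficients tailored to a known topology. Unlike the continuous-time update of [1], our rules use $n$, $\kappa$ and $\chi$ to set their gains.

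The algorithms draw on dynamic average consensus [11], the cascaded consensus filters of Franceschelli and Gasparri [12], classical momentum, and small-gain analysis as in [13]. An entry-dependent inertia is added to reach the exact exponent. The lower bound is related in spirit to gain-margin arguments [14] and to polynomial lower bounds for stationary iterations [15].

Section 2 formulates the problem. Section 3 gives the algorithms, Section 4 gives the lower bounds, and Section 5 concludes. The lemmas are proved in Section 6.

*Notation:* A prime denotes transposition and a star the conjugate transpose. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\rho$ for the spectral radius. Let $J_n=\mathbf 1\mathbf 1'/n$, $w^+=w(t+1)$ and $\Delta w=w^+-w$. Lower-case $n\times n$ arrays are multiplied and divided entrywise. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

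## 2 Problem Formulation

There are $n\ge2$ clusters of $n$ agents. Agent $j$ of cluster $i$ knows the entry $a_{ij}$ of $A$ and a number $b_{ij}$, where $\sum_jb_{ij}=b_i$. The matrix $A$ is *admissible* if its singular values lie in $[1/\kappa,1]$. Its rows and columns then have norm at most one.

Clusters communicate through a mixing matrix $W_0$, and the agents of cluster $i$ through $W_i$. The network is *admissible* if these matrices are nonnegative and doubly stochastic, and
$$\|W_i-J_n\|\le1-\gamma,\qquad \gamma=1/\chi,\qquad i=0,\dots,n.$$
It is *bidirectional* if they are symmetric. The two layers act on an array $w$ by
$$(\mathcal Rw)_{ij}=\sum_l[W_i]_{jl}w_{il},\qquad(\mathcal Cw)_{ij}=\sum_l[W_0]_{il}w_{lj}.$$

A *rule with $d$ states* is an update of $\xi_{ij}\in\mathbb R^d$ of the form
$$\xi_{ij}^+=F(a_{ij})\xi_{ij}+\sum_l[W_i]_{jl}G_1(a_{ij},a_{il})\xi_{il}+\sum_l[W_0]_{il}G_2(a_{ij},a_{lj})\xi_{lj}+h(a_{ij})b_{ij},\tag{1}$$
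with initial state $h_0(a_{ij})b_{ij}$ and output $x_{ij}=o(a_{ij})'\xi_{ij}$. The coefficients are arbitrary real functions of the displayed entries and of $n,\kappa,\chi$. They need not be bounded or continuous.

A rule has *time constant* $T>1$ if the following hold for every admissible $A$ and every fixed admissible network:

1. Every eigenvalue of the iteration matrix of (1), other than $1$, has modulus at most $1-1/T$.
2. For all data $b_{ij}$, each $x_{ij}(t)$ converges to $(A^{-1}b)_j$.

The eigenvalue $1$ is allowed in order to accommodate conserved quantities. The **problem** is to determine the infimum $T_d(n,\kappa,\chi)$ of the time constants of rules with $d$ states.

## 3 Cascaded Consensus and Conservation

Mixing produces averages, whereas the equation involves sums. A solver must therefore amplify the consensus component in each layer by $n$ without amplifying disagreement. We spread this amplification over $k$ stages.

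### 3.1 The Update

Let $k\ge2$, let $c_0=10^{-4}$, and let $c_1\le1$ be a small absolute constant. Put
$$\theta=\Big(\frac{c_1}{n\chi\kappa^2}\Big)^{1/k},\quad\omega=\frac\theta{2\chi},\quad g=\frac{c_0\omega}k,\quad\mu=n\theta^{k-1},\quad m_{ij}=1+\mu|a_{ij}|.\tag{2}$$
Note that $\mu\le\sqrt n$ and $\theta\mu=c_1/(\chi\kappa^2)$. Each agent stores its entries of the arrays $x,y_1,\dots,y_k,q_1,\dots,q_{k-1},v$. With $q_0=n^2ay_k$, the update is
$$\begin{aligned}
m\Delta x&=\mathcal Cx-x-g(q_{k-1}+v),\\
y_1^+&=\mathcal Ry_1+a\Delta x,\\
y_l^+&=(1-\omega)\mathcal Ry_l+\omega y_{l-1},&&2\le l\le k,\\
q_l^+&=(1-\omega)\mathcal Cq_l+\omega q_{l-1},&&1\le l\le k-1,\\
v^+&=(1-\delta)\mathcal Cv+(g-\delta)q_{k-1}.
\end{aligned}\tag{3}$$
Initially $y_{1,ij}=-b_{ij}$ and all other states are zero. Substituting the first line into the second puts (3) in the form (1).

There are two versions, each with a rate parameter $\tau$:

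- *Plain:* $\delta=g$ and $\tau=g/(4\kappa^2)$. Here $v=0$ is omitted, which leaves $2k$ states.
- *Accelerated:* $\delta=g/(4\kappa)$ and $\tau=\delta/8$, with $2k+1$ states.

### 3.2 Main Result

Let $z=1+s$ be the transform variable and $H(s)=\omega/(s+\omega)$. The first lemma controls the averaged dynamics.

**Lemma 1.** *In either version, let $|1+s|\ge1-\tau$ and $g/(2\kappa^2)\le u\le g$. Then $|H|^l\le2$ for $0\le l\le2k$, and*
$$|s(s+\delta)+u(s+g)H^{2k-2}|\ge c\kappa^{-2}(|s|+g)^2.$$

For a finite horizon $t_f$, let $\|w\|_\tau^2=\sum_{t=0}^{t_f}(1-\tau)^{-2t}|w(t)|^2$. The symbol $\preceq$ means $\le$ up to an additive term, independent of $t_f$, of at most $(kn\chi\kappa)^C$ times the norm of the initial state. The second lemma controls disagreement in the presence of inertia.

**Lemma 2.** *Let $V(w)=\sum m_{ij}|w_{ij}|^2$, and let $w_\perp$ be the deviation of $w$ from its unweighted column means.*

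*(a) For any weights $m_{ij}\ge1$,*
$$V\big(w+(\mathcal Cw-w)/m\big)\le V(w)-\gamma|w_\perp|^2.$$
*The same holds for $\mathcal R$ and row means.*

*(b) With the weights (2), suppose $w(t)$ has zero $m$-weighted column means and $m\Delta w=\mathcal Cw-w+\phi$. Then $\|w\|_\tau\preceq C\chi\|\phi\|_\tau$, even if the admissible network varies with time.*

**Theorem 1.** *For $k\ge2$, the plain and accelerated rules have time constant $1/\tau$. Consequently*
$$T_{2k}\le Ck\chi\kappa^2(n\chi\kappa^2)^{1/k},\qquad T_{2k+1}\le Ck\chi\kappa\,(n\chi\kappa^2)^{1/k}.$$
*Moreover, for admissible $A$ and every time-varying sequence of admissible networks,*
$$|x_{ij}(t)-(A^{-1}b)_j|\le(kn\chi\kappa)^C(1-\tau)^t\max_{p,l}|b_{pl}|.$$

**Proof of Theorem 1:** Consider an arbitrary initial state. The row sums of $ax-y_1$ are conserved. Denote them by $b$, which agrees with the data under the prescribed initialization. Subtracting $(A^{-1}b)_j$ from $x_{ij}$ leaves (3) unchanged, so we may assume $b=0$.

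Let $\bar x\in\mathbb R^n$ consist of the $m$-weighted column means of $x$, and let $\tilde x$ be the deviation from them. Let $\tilde y_l$ denote deviations from ordinary row means, and $\tilde q_l,\tilde v$ deviations from ordinary column means. Set
$$X=\|\tilde x\|_\tau,\quad Y=n\|\tilde y_k\|_\tau,\quad U=X+Y+\|\bar x\|_\tau+\|\Delta\bar x\|_\tau/g.$$

We first estimate the means. Let $D$ be diagonal with $D_j=\frac1n\sum_im_{ij}\in[1,2]$, and let $r$ be the vector of row sums of $y_k$. The row sums of $y_1$ equal $A\bar x+e_1$, and the column means of $q_0$ equal $A'r+e_2$. By Cauchy–Schwarz, $|e_1|\le|\tilde x|$ and $|e_2|\le n|\tilde y_k|$.

Since mixing preserves means, the means obey a time-invariant system. Apart from initial values, its transform is
$$r=H^{k-1}(A\bar x+e_1),\qquad sD\bar x=-g\frac{s+g}{s+\delta}H^{k-1}(A'r+e_2).$$
Hence
$$\big[s(s+\delta)D+g(s+g)H^{2k-2}A'A\big]\bar x=-g(s+g)\big(H^{2k-2}A'e_1+H^{k-1}e_2\big).$$
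The symmetric matrix $gD^{-1/2}A'AD^{-1/2}$ has its eigenvalues in $[g/(2\kappa^2),g]$. By Lemma 1, the system has no pole in $|z|\ge1-\tau$. In that region the inverse of the bracket has norm at most $C\kappa^2(|s|+g)^{-2}$. Initial values enter with coefficients polynomially bounded in $k/\tau$. Parseval's identity and causality give
$$U\preceq C\kappa^2(X+Y),\qquad\|r\|_\tau\preceq2(\|\bar x\|_\tau+X).\tag{4}$$

Second, we estimate the deviations. A recursion $|w^+|\le(1-\gamma)|w|+|f|$ implies $\|w\|_\tau\preceq2\chi\|f\|_\tau$, because $\tau\le\gamma/2$. Each cascade stage therefore multiplies deviations by at most $2\chi\omega=\theta$. Since $\|q_0\|_\tau\le n(\|r\|_\tau+Y)\preceq2nU$ and $2\chi g\le1$,
$$\|\tilde q_{k-1}+\tilde v\|_\tau\preceq4\mu U.$$
The first line of (3) gives $m\Delta\tilde x=\mathcal C\tilde x-\tilde x+\phi$, where
$$\phi_{ij}=-g(\tilde q_{k-1}+\tilde v)_{ij}+(D_j-m_{ij})\Delta\bar x_j.$$
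As $\sum_i(D_j-m_{ij})^2\le\mu^2$, we have $\|\phi\|_\tau\preceq5g\mu U$. Lemma 2(b) yields
$$X\preceq C\theta\mu U.\tag{5}$$
The choice of inertia ensures $|a_{ij}|\le m_{ij}/\mu$. Thus
$$\|a\Delta x\|_\tau\le\|\Delta\bar x\|_\tau+(2X+\|\phi\|_\tau)/\mu\preceq C\theta U.$$
Passing this estimate through the row cascade gives
$$Y\preceq2\chi n\theta^{k-1}\|a\Delta x\|_\tau\preceq C\chi\theta\mu U.\tag{6}$$

Together, (4)–(6) give $U\preceq Cc_1U$. Choose $c_1$ so that $Cc_1\le1/2$. Then $U$ is at most $(kn\chi\kappa)^C$ times the initial norm, uniformly in $t_f$. The remaining states are outputs of the stable filters above and satisfy a bound of the same form. Every trajectory therefore approaches an equilibrium as $O((1-\tau)^t)$, which proves both the eigenvalue condition and the error bound. ∎

### 3.3 Two States

For two states, take $m_{ij}=1+na_{ij}^2$ and
$$m\Delta x=\mathcal Cx-x-\varsigma n\,ay,\qquad m\Delta y=\mathcal Ry-y+a\Delta x,\tag{7}$$
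with $x(0)=0$ and $y_{ij}(0)=-b_{ij}/m_{ij}$. This is a weighted discretization of the first update of [1], written in terms of its local residual.

**Theorem 2.** *For sufficiently small $\varsigma=\varsigma(\kappa,\chi)>0$, rule (7) has time constant $8\kappa^2n/\varsigma$ on fixed adm999issible networks.*

**Proof of Theorem 2:** Here constants may depend on $\kappa,\chi$, but not on $n,\varsigma$. Put $g=\varsigma/n$ and $\tau=g/(8\kappa^2)$, with $\varsigma\le\gamma$. The row sums of $ax-my$ are conserved and equal $b$. It therefore suffices to exclude an eigenvalue $1+s$ with $|1+s|\ge1-\tau$ on the subspace where these sums vanish. An eigenvector satisfies
$$(sm+I-\mathcal C)x=-\varsigma n\,ay,\qquad(sm+I-\mathcal R)y=s\,ax.\tag{8}$$

Define $\bar x,\tilde x,x_\perp$ as before, and define $\bar y,\tilde y,y_\perp$ in the same way using rows. Put
$$X^2=|x_\perp|^2+|s|V(\tilde x),\quad Y^2=n^2\big(|y_\perp|^2+|s|V(\tilde y)\big),\quad w=n|s|,\quad\beta=(1+w)^{-1/2}.$$
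Let $e_1$ consist of the row sums of $a\tilde x$, and $e_2$ of the column sums of $a\tilde y$.

The difference $\tilde x-x_\perp$ has a constant value $\hat x_j$ in column $j$, and $|\hat x_j|\le\sum_ia_{ij}^2|x_{\perp,ij}|$. Hence $|\hat x|\le|x_\perp|$. The analogous vector $\hat y$ satisfies $|\hat y|\le|y_\perp|$. Using also $n|a\tilde x|^2\le V(\tilde x)$ and $n|\hat y|^2\le V(\tilde y)$, we obtain
$$|e_1|\le2X,\quad n|e_2|\le2Y,\quad|a\tilde x|\le2\beta X,\quad n|\hat y|\le\beta Y.$$
In particular,
$$n|\tilde x^*a\tilde y|\le n|a\tilde x||y_\perp|+n|e_1||\hat y|\le4\beta XY.$$

Let $D_1,D_2$ be the diagonal matrices of column and row means of $m$. Both lie between $I$ and $2I$. We have $nD_2\bar y=A\bar x+e_1$ and $sD_1\bar x=-\varsigma(A'\bar y+e_2)$. Eliminate $\bar y$ and diagonalize $gD_1^{-1/2}A'D_2^{-1}AD_1^{-1/2}$. Each eigenvalue $u$ lies in $[2\tau,g]$, so $|s+u|\ge(|s|+u)/5$. Therefore
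$$|\bar x|\le\frac{C\varsigma}{w+\varsigma}(X+Y),\qquad n|\bar y|\le|\bar x|+2X.\tag{9}$$

Lemma 2(a), Cauchy–Schwarz and $V(\tilde x)\le(n+1)|x_\perp|^2$ give
$$|\tilde x^*(sm+I-\mathcal C)\tilde x|\ge\tfrac\gamma2|x_\perp|^2-\tau V(\tilde x)\ge\tfrac\gamma4|x_\perp|^2.$$
The left side is also at least $|s|V(\tilde x)-2|x_\perp|^2$, so it is at least $cX^2$. The same argument applies to $y$. Testing (8) against $\tilde x$ and $\tilde y$ now gives
$$X\le C\varsigma(|\bar x|+X+\beta Y),\qquad Y\le Cw(|\bar x|+\beta X).$$
For small $\varsigma$, the second inequality and (9) imply $Y\le C(\varsigma+w\beta)X$. Thus $\beta Y\le CX$ and $|\bar x|\le CX$. The first inequality becomes $X\le C\varsigma X$, so the eigenvector vanishes. ∎

## 4 The Price of Few States

The lower bound varies a small fraction of the entries of $A$. Stability on other networks forces a characteristic polynomial to be almost affine in that fraction. This is incompatible with fast convergence on both sides of a singular matrix.

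### 4.1 The Test Equations

Fix a rule with time constant $T$. Assume $\chi\ge4$, $\kappa\ge400$ and $n\ge C^d\kappa$, and set $K=\lceil26d^2\kappa\rceil$.

Let $B_1=I$. Let $B_2$ be a direct sum of circulant 0–1 blocks of orders 3 and 5, with two cyclically consecutive ones in each row. Define $B_3$ likewise, using orders 4 and 5 and three consecutive ones. Each $B_r$ has row and column sums $r$ and singular values in $[1/2,3]$.

For $0\le j\le2K$, choose a 0–1 matrix $E_{r,j}$ with row and column sums $j$ and support disjoint from that of $B_r$. It exists because a regular bipartite graph decomposes into perfect matchings. Put
$$A_{r,j}=-\frac{17}{200}J_n+\frac1{25}B_r+\frac1{200K}E_{r,j}.$$
Its entries take the values
$$\alpha_0=-\frac{17}{200n},\qquad\alpha_1=\alpha_0+\frac1{25},\qquad\alpha_2=\alpha_0+\frac1{200K}.$$
Its row and column sums are $(8r-17+j/K)/200$, and its singular values on $\mathbf1^\perp$ lie in $[1/100,1]$. Thus $A_{1,0}$ and $A_{3,0}$ are admissible. Writing $\sigma=j/K-1$, the matrix $A_{2,j}$ is admissible whenever $|\sigma|\ge200/\kappa$.

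Let $G=G_1+G_2$. For a complex $3\times3$ matrix $Z$, indexed by $0,1,2$, let $M(Z)$ be the $3d\times3d$ matrix with blocks
$$M(Z)_{\nu\nu'}=I_{\nu\nu'}F(\alpha_\nu)+[(1-2\gamma)I+\gamma Z]_{\nu\nu'}\,G(\alpha_\nu,\alpha_{\nu'}).$$
Conjugating $Z$ by a diagonal matrix does not change the spectrum of $M(Z)$.

**Lemma 3.** *(a) If $\|Z\|\le1/48$, then $\rho(M(Z))\le1$. For real symmetric $Z$, this uses only bidirectional networks.*

*(b) If $\chi\le n^2/25$, then $\rho(F(\alpha_0)+\lambda G(\alpha_0,\alpha_0))\le1$ for all complex $|\lambda|\le1-2\gamma$.*

For $\epsilon\in\mathbb C^2$, put $\pi=(1-\epsilon_1-\epsilon_2,\epsilon_1,\epsilon_2)'$ and
$$\Phi(z,\epsilon)=\det\big(zI-M(2\mathbf1\pi')\big).$$
Run the rule on $A_{r,j}$ with every mixing matrix equal to $(1-2\gamma)I+2\gamma J_n$. The states that depend only on an agent's entry form an invariant subspace. The iteration acts on it as $M(2\mathbf1\pi')$, with $\epsilon=(r/n,j/n)$. When $j=0$, this matrix has an extra diagonal block, which is a block of $M(0)$. In all cases, $\Phi(\cdot,\epsilon)$ has its roots in the closed unit disc when $A_{r,j}$ is admissible.

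**Lemma 4.** *Let $\chi\le n^2/25$ and $0<\eta\le\gamma$. There is $z_0\in[1+\eta,1+2\eta]$, with $\Phi_*:=|\Phi(z_0,0)|>0$, such that*
$$|\Phi(z,\epsilon)|\le(C\gamma/\eta)^d\,\Phi_*$$
*for all complex $z,\epsilon$ with $|z-z_0|\le\eta/(100d)$ and $|\epsilon|\le10^{-6}$.*

Factoring shows that, on the same disc, every monic polynomial $f$ of degree $3d$ with roots in the closed unit disc satisfies
$$|f(z)/f(z_0)-1|\le0.04.\tag{10}$$

We also use two classical results.

- *Vesentini's theorem* [16, Section 6.4]: the logarithm of the spectral radius of a holomorphic matrix function is subharmonic.
- *The Beurling–Tsuji estimate* [17, Theorem III.67]: let $u$ be continuous on the closed unit disc and subharmonic inside, with $0\le u\le\Lambda$. If $u$ vanishes on a closed set $E\subset[0,1]$, then $u(0)\le C\Lambda\exp(-\frac12\int_Edt/t)$.

### 4.2 Main Result

**Theorem 3.** *There are absolute constants $c,C,\kappa_0$ such that, if $\kappa\ge\kappa_0$, $n\ge C^d\kappa$ and $4\le\chi\le n^2/25$, then*
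$$T_d(n,\kappa,\chi)\ge\frac cd\,\chi\kappa\Big(\frac n\kappa\Big)^{2/d}.$$

**Proof of Theorem 3:** Take $\eta=C_1\gamma(K/n)^{2/d}$, with $C_1$ a large absolute constant. The assumption on $n$ ensures $\eta\le\gamma$ and $6K/n\le10^{-6}$. Write
$$\Phi_\sigma(z)=\Phi\big(z,(2/n,K(1+\sigma)/n)\big).$$

*Step 1: a region free of roots.* Apply Lemma 4 and Cauchy's estimates. For $|z-z_0|\le\eta/(100d)$ and $|\epsilon|\le3K/n$, the function $\Phi$ differs from its first-order Taylor polynomial in $\epsilon$ by at most
$$C(C\gamma/\eta)^d(K/n)^2\,\Phi_*\le\Phi_*/100.\tag{11}$$
The numbers $t_r=\Phi(z_0,(r/n,0))$, $r=1,2,3$, are positive, since they are values of real monic polynomials with no root beyond $1$. By (11),
$$|\tfrac32t_1-\tfrac12t_3|\ge0.98\,\Phi_*,\qquad t_2\ge\tfrac12(t_1+t_3)-0.02\,\Phi_*.$$
Hence $\Phi_{-1}(z_0)=t_2\ge0.3\,\Phi_*$. Also $\Phi_1(z_0)>0$. For complex $|\sigma|\le1/2$, (11) gives
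$$\Big|\Phi_\sigma(z)-\frac{1-\sigma}2\Phi_{-1}(z)-\frac{1+\sigma}2\Phi_1(z)\Big|\le0.025\,\Phi_*.$$
By (10), the sum of the two subtracted terms has real part at least $0.22\,(\Phi_{-1}(z_0)+\Phi_1(z_0))\ge0.066\,\Phi_*$. Therefore
$$\Phi_\sigma(z)\ne0\quad\text{for }|\sigma|\le\tfrac12,\ |z-z_0|\le\frac\eta{100d}.\tag{12}$$

*Step 2: a root forced by singularity.* Factor $\Phi_\sigma(z)=(z-1)^\nu\Psi_\sigma(z)$, where $\Psi_\sigma(1)$ is not identically zero in $\sigma$. Take $b_{il}=1/n$ for all agents. For admissible $A_{2,j}$, the solution is $(200/\sigma)\mathbf1$.

By Cramer's rule, the output $x(t)$ of an agent with entry $\alpha_0$ satisfies
$$(z-1)\sum_{t\ge0}x(t)z^{-t-1}=N(z,\sigma)/\Phi_\sigma(z),$$
where $N$ is a polynomial of degree less than $3d$ in $\sigma$. The left side tends to $200/\sigma$ as $z\downarrow1$. Let $N_\nu(\sigma)$ be the coefficient of $(z-1)^\nu$ in $N$. Then
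$$\sigma N_\nu(\sigma)=200\,\Psi_\sigma(1)$$
at more than $3d$ values of $\sigma$, and hence identically. In particular, $\Psi_0(1)=0$.

*Step 3: passing from the grid to real intervals.* Let $z_l(\sigma)$ be the roots of $\Psi_\sigma$, and fix $R\in(1-1/T,1)$. Call a grid point $\sigma=j/K-1$, $1\le j\le2K$, *good* if $|\sigma|\ge200/\kappa$ and $\Psi_\sigma(1)\ne0$. At a good point all $|z_l|<R$.

The product $\prod_{l,l'}(R^2-z_lz_{l'})$ is a polynomial in $\sigma$ that is nonzero at good points. Its degree is at most $18d^2$, since $z_l=O(|\sigma|)$ at infinity. For real $\sigma$, it vanishes whenever a root has modulus $R$. Thus all $|z_l|<R$ throughout any grid cell that has good endpoints and contains no zero of this product. The other cells meeting $[-1/2,1/2]$ have total length at most
$$\frac{400}\kappa+\frac{2+6d+18d^2}K\le\frac{401}\kappa.$$

*Step 4: comparison.* Put $\zeta=(1-R)/\eta$ and
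$$u(\sigma)=\log^+\max_l\left|\frac{z_l(\sigma)+z_0-2R}{z_0-z_l(\sigma)}\right|.$$
By (12) and Vesentini's theorem, applied to this Möbius function of the companion matrix of $\Psi_\sigma$, the function $u$ is continuous and subharmonic for $|\sigma|\le1/2$. The preceding steps give three facts:

- $u\le\log(401d(1+\zeta))$, by (12);
- $u(0)\ge\log(1+\zeta)$, by Step 2;
- $u=0$ on $[-1/2,1/2]$ outside a set of length $401/\kappa$, by Step 3.

Apply the Beurling–Tsuji estimate to $w\mapsto\max_\pm u(\pm\sqrt w/2)$. This function vanishes at $w=t^2$ for all $t\in[0,1]$ outside a set of length $802/\kappa$. The exponential factor in the estimate is therefore at most $802/\kappa$, and
$$\log(1+\zeta)\le\frac{C_2}\kappa\log\big(401d(1+\zeta)\big).$$
For $\kappa\ge2C_2$, this implies $\zeta\le(401d)^{2C_2/\kappa}-1\le Cd/\kappa$. Letting $R\downarrow1-1/T$ gives $T\ge c\kappa/(d\eta)$. Finally, $\eta\le C\gamma(\kappa/n)^{2/d}$. ∎

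**Corollary 1 (memory–time law).** *Fix $\kappa\ge\kappa_0$ and $\chi\ge4$. For every even $d\ge2$,*
$$T_d(n,\kappa,\chi)=\Theta(n^{2/d})\qquad(n\to\infty).$$
*For odd $d\ge3$, the order lies between $n^{2/d}$ and $n^{2/(d-1)}$. A time constant polylogarithmic in $n$ requires $d=\Omega(\log n/\log\log n)$ and is attained with $d=O(\log n/\log\log n)$.*

**Proof of Corollary 1:** The first two statements combine Theorems 1–3. If $d\le c\log(n/\kappa)$, Theorem 3 gives $(n/\kappa)^{2/d}\le CdT$, which proves necessity in the last statement. For sufficiency, take $k=\lceil\log n/\log\log n\rceil$ in Theorem 1. ∎

The obstruction survives two relaxations. Say that a rule has *period $P$* if its coefficients may also depend on $t\bmod P$. Its time constant is defined using the iteration matrix of one period and the bound $(1-1/T)^P$.

**Theorem 4.** *Suppose a rule with $d$ states and period $P$ has time constant $T$ on the bidirectional admissible networks. If $\chi\ge4$, $\kappa\ge\kappa_0$ and $n\ge C^{dP}\kappa$, then*
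$$T\ge\frac{c^P}d\,\kappa\Big(\frac n\kappa\Big)^{2/(d+4)}.$$

**Proof of Theorem 4:** It suffices to use networks with $\gamma=1/4$. Let $M(Z)$ now denote the product over one period, and take $K=\lceil26d^2P\kappa\rceil$. The test network is bidirectional, and Lemma 3(a) holds for real symmetric $Z$. The Appendix proves the following replacement for Lemma 4, for $0<\eta\le1/4$ and $|z-z_0|\le\eta/(100d)$:
$$|\Phi(z,\epsilon)|\le(C^P/\eta)^d\,\Phi_*\quad\text{for }|\epsilon|\le c(\eta/P)^2.\tag{13}$$
With $\eta=C_1^P(K/n)^{2/(d+4)}$, the Taylor remainder is again at most $\Phi_*/100$. Step 1 is therefore unchanged.

In Steps 2 and 3, sample the output once per period and take $R\in((1-1/T)^P,1)$. The degree bounds in $\sigma$ are multiplied by $P$, which the new $K$ absorbs. Step 4 gives
$$1/T\le1-(1-1/T)^P\le Cd\eta/\kappa.\qquad∎$$

## 5 Conclusion

For linear time-invariant rules that must work on all admissible double-layered networks, bounded memory forces a polynomial slowdown. For fixed $\kappa\ge\kappa_0$ and $\chi\ge4$, the exponent is exactly $2/d$ for every even $d$, and cascaded consensus and conservation attain it. With $O(\log(n\chi\kappa))$ states, the time constant falls to $O(\chi\kappa\log(n\chi\kappa))$, even under switching.

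The exact exponents for odd $d$ and for bidirectional networks remain open. So does the precise dependence on $\kappa$ and $\chi$ at fixed $d$.

## 6 Appendix

**Proof of Lemma 1:** We have $|s+\omega|\ge\omega-\tau\ge\omega(1-c_0/k)$, so $|H|^l\le2$ for $l\le2k$. If $|s|\ge10g$, the expression in the lemma has modulus at least $|s|^2/2$.

Suppose $|s|\le10g$. Since $H-1=-sH/\omega$, we have $|H^{2k-2}-1|\le4c_0|s|/g$. The expression thus differs by at most $44c_0u|s|$ from
$$Q(s)=s^2+(\delta+u)s+ug.$$
It suffices to prove
$$|Q(s)|\ge\frac1{40}\Big(u|s|+\frac{g^2}{8\kappa^2}\Big).\tag{14}$$

In the plain version, $Q=(s+g)(s+u)$. For $\beta\in\{g,u\}$ we have $|s+\beta|\ge\beta-\tau\ge\beta/2$, and hence $|s+\beta|\ge(|s|+\beta)/5$. This proves (14).

In the accelerated version, $\delta+u\le\frac32\sqrt{ug}$. The roots $s_\pm$ of $Q$ are therefore conjugate, have modulus $\sqrt{ug}$, and are at least $\sqrt{ug}$ apart. Moreover,
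$$|1+s_\pm|^2=1-\delta-u+ug\le1-(\delta+u)/2.$$
Each root is thus at distance at least $(\delta+u)/8$ from $s$. The farther one is at distance at least $(|s|+\sqrt{ug})/5$. Multiplying these bounds gives (14). ∎

**Proof of Lemma 2:** Put $L=I-\mathcal C$. Since $m\ge1$,
$$V(w-Lw/m)\le V(w)-2\operatorname{Re}w^*Lw+|Lw|^2=V(w)-|w|^2+|\mathcal Cw|^2.$$
Admissibility gives $|w|^2-|\mathcal Cw|^2\ge\gamma|w_\perp|^2$, which proves (a).

For (b), in each column $w-w_\perp$ is a constant of modulus at most $\mu/n$ times the norm of that column of $w_\perp$. Since $\mu\le\sqrt n$, we have $|w|^2\le2|w_\perp|^2$. Using (a) and $|w-Lw/m|\le3|w|$,
$$V(w^+)\le V(w)-\tfrac\gamma2|w|^2+6|w||\phi|+|\phi|^2\le V(w)-\tfrac\gamma4|w|^2+37\chi|\phi|^2.$$
Now $V(w)\le(1+\mu)|w|^2$ and $2\tau(1+\mu)\le\gamma/8$. Hence
$$V(w^+)\le(1-\tau)^2V(w)-\tfrac\gamma8|w|^2+37\chi|\phi|^2.$$
Multiply by $(1-\tau)^{-2t}$ and sum over $t$. ∎

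**Proof of Lemma 3:** Every real block $B$ with $\|B\|\le1$ is a corner of the orthogonal matrix
$$\begin{bmatrix}B&(I-BB')^{1/2}\\(I-B'B)^{1/2}&-B'\end{bmatrix}.$$
After padding with an identity block, this gives an admissible $A$.

(a) Take a $48\times12$ block with rows $(p,e)\in\mathbb Z_6\times\{1,\dots,8\}$ and columns $(q,\pm)$, where $q\in\mathbb Z_6$. Give it the entries $\alpha_{(p+q)\bmod3}$. These have modulus at most $1/24$, so the block has norm at most one.

Let $u_0,\dots,u_5\in\{\pm1\}^8$ be mutually orthogonal vectors with zero sum, taken from a Hadamard matrix. For $\nu\in\mathbb Z_6$, let the array $f_\nu$ equal $\pm u_q(e)$ at $((p,e),(q,\pm))$ when $p+q=\nu$, and zero elsewhere. Put
$$\tilde Z=\begin{bmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\\operatorname{Im}Z&\operatorname{Re}Z\end{bmatrix}.$$

In each row of the block, the six restrictions of the $f_\nu$ are orthogonal, have equal norm and sum to zero. Define a matrix $E$ of order 12 that acts as $\tilde Z$ on their span and vanishes on its orthogonal complement.

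The restrictions to the six columns $(q,+)$ form 36 orthogonal vectors of equal norm and zero sum. The columns $(q,-)$ give their negatives. Hence a single matrix $E$ of order 48, defined in the same way, acts as $\tilde Z$ in all twelve columns.

For each such $E$, of order $l\in\{12,48\}$, use the mixing matrix
$$W=(1-2\gamma)I+\gamma J_n+\gamma\operatorname{diag}(J_l+E,I_{n-l}).$$
It is admissible because $\|E\|\le1/48$ and $E$ has zero row and column sums. It is symmetric when $Z$ is real symmetric. Use $J_n$ in the remaining clusters.

The arrays $f_\nu-\mathrm if_{\nu+3}$, $\nu=0,1,2$, are supported on agents with entry $\alpha_\nu$. Both layers act on their span as $(1-2\gamma)I+\gamma Z$. Thus $M(Z)$ is the restriction of the iteration matrix to an invariant subspace, and $\rho(M(Z))\le1$.

(b) Take a constant block with entry $\alpha_0$ and order $l=\lfloor n/2\rfloor$. In both layers use $\gamma J_n+(1-\gamma)\operatorname{diag}(S,I)$, where $S$ is a stochastic circulant. The array $e^{2\pi\mathrm i(p+q)/l}$ on the block is an eigenvector of both layers with a common eigenvalue $\lambda$. As $S$ varies, $\lambda$ fills $(1-\gamma)$ times the convex hull of the $l$-th roots of unity. This set contains the disc of radius $(1-\gamma)\cos(\pi/l)\ge1-2\gamma$. ∎

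**Proof of Lemma 4:** Let $e_0=(1,0,0)'$ and
$$Z(\ell,\epsilon)=2\mathbf1\pi'+(\ell-2)e_0e_0',\qquad\Theta(z,\ell,\epsilon)=\det\big(zI-M(Z(\ell,\epsilon))\big).$$
Then $\Phi(z,\epsilon)=\Theta(z,2,\epsilon)$. The polynomial $\Theta$ has degree at most $d$ in $\ell$ and at most $3d$ in $\epsilon$.

For complex $|\ell|\le10^{-3}$ and $|\epsilon|\le10^{-6}$, conjugation by $\operatorname{diag}(1,10^{-3},10^{-3})$ reduces the norm of $Z(\ell,\epsilon)$ below $1/48$. By Lemma 3(a), $\Theta$ has no zero there with $|z|>1$. Factoring the polynomial $w\mapsto\Theta(z,\ell,w\epsilon)$ gives
$$|\Theta(z,\ell,\epsilon)|\le8^d|\Theta(z,\ell,0)|.$$
Use (10), and extrapolate in $\ell$ from $|\ell|\le10^{-3}$ to $\ell=2$ at a cost of $2000^d$. This yields
$$|\Phi(z,\epsilon)|\le C^d\max_{|\ell|\le10^{-3}}|\Theta(z_0,\ell,0)|.\tag{15}$$

At $\epsilon=0$ the matrix is block triangular, so
$$\Theta(z,\ell,0)=p(z,\lambda)p_1(z)p_2(z),\qquad\lambda=1-2\gamma+\gamma\ell.$$
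Here $p(z,\lambda)=\det(zI-F(\alpha_0)-\lambda G(\alpha_0,\alpha_0))$. The factors $p_1,p_2$ do not depend on $\ell$ and have no roots with $|z|>1$.

Choose $z_0$ to maximize $|p(\cdot,1)|$ on $[1+\eta,1+2\eta]$, and put $z_1=1+7\gamma$. For the values of $\lambda$ occurring in (15), we claim that
$$|p(z_0,\lambda)|\le|p(z_1,\lambda)|\le4^d|p(z_1,1)|\le(112\gamma/\eta)^d|p(z_0,1)|.\tag{16}$$
The first inequality holds because the roots of $p(\cdot,\lambda)$ lie in the closed unit disc.

For the second, Lemma 3(b), Vesentini's theorem and the maximum principle in $1/\lambda$ give, for all complex $\lambda$,
$$\rho\big(F(\alpha_0)+\lambda G(\alpha_0,\alpha_0)\big)\le\max\{1,|\lambda|/(1-2\gamma)\}.$$
This is less than $z_1$ when $|\lambda|\le1+\gamma$. Thus $p(z_1,\cdot)$ has no zero within distance $\gamma$ of $1$, whereas the values in (15) satisfy $|\lambda-1|\le3\gamma$. Factoring proves the second inequality.

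The third is Chebyshev's bound on the growth of a polynomial outside an interval. Combining (15) and (16) proves the lemma. ∎

**Proof of (13):** Let $Z=Z_1+\mathrm iZ_2$ be complex symmetric, with $\|Z\|\le1/96$ and $Z_2\ne0$. The polynomial
$$w\mapsto\operatorname{tr}\Big[M\Big(Z_1+\frac{wZ_2}{96\|Z_2\|}\Big)^t\Big]$$
has degree at most $Pt$. By Lemma 3(a), it is bounded by $3d$ on $[-1,1]$. Bernstein's inequality bounds its modulus at $w=\mathrm iy$, $y>0$, by $3d(y+\sqrt{1+y^2})^{Pt}\le3de^{Pty}$. Since $\rho(M)=\limsup_t|\operatorname{tr}M^t|^{1/t}$,
$$\rho(M(Z))\le\exp(96P\|Z_2\|).$$

When $\epsilon_1\epsilon_2\ne0$, the matrix $Z(\ell,\epsilon)$ is diagonally similar to the symmetric matrix $2\sqrt\pi\sqrt\pi'+(\ell-2)e_0e_0'$, with square roots taken entrywise. The latter lies within $C|\epsilon|^{1/2}$ of $\ell e_0e_0'$. Hence, for real $|\ell|\le10^{-3}$ and complex $|\epsilon|\le c(\eta/P)^2$, all roots of $\Theta(\cdot,\ell,\epsilon)$ have modulus at most $1+\eta/2$. By continuity this also holds when $\epsilon_1\epsilon_2=0$.

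The degrees in $\ell$ and $\epsilon$ are now at most $3dP$. The argument for (15), with Chebyshev extrapolation from real $\ell$, therefore gives (15) with $C^{dP}$ in place of $C^d$ and the maximum over real $\ell$.

Let $p$ now be the characteristic polynomial of the first diagonal block over one period, and choose $z_0$ as before. For the relevant real $\lambda$ we have $|p(z_0,\lambda)|\le3^d$. Chebyshev's minimum for monic polynomials gives $|p(z_0,1)|\ge(\eta/4)^d$. These bounds prove (13). ∎
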